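\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\risk}{\mathcal{R}^*}
\newcommand{\her}{^{\mathsf H}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\hg}{\widehat g}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Minimax risk of dynamic angular synchronization\\ under Gaussian noise and outliers}
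\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic angular synchronization, $n$ phases drift over $T$ time points with quadratic variation at most $S_T$, and must be estimated from noisy pairwise offsets. Araya, Cucuringu and Tyagi bounded the squared error by $n^{5/3}\sigma^{4/3}T^{2/3}S_T^{1/3}$ under Gaussian noise of level $\sigma$, and by $n^3T^{2/3}S_T^{1/3}$ under uniform outliers on random graphs of constant average degree. We show that the Gaussian minimax risk is of order $\min\{nT,\ \sigma^2T,\ \sigma^2+\sigma^{4/3}T^{2/3}S_T^{1/3}\}$ for all values of the parameters. We also find its exact asymptotic constant, and approach it without knowledge of $S_T$. Under outliers, the rate $T^{2/3}S_T^{1/3}$ turns out not to be optimal. With average degree $d=O(1)$, outlier probability $\eta$, $S_T\ge1$ and $T$ large enough, the minimax risk is $\min\{nT,\ S_T/((1-\eta)^4d^2)\}$ up to logarithmic factors. All our estimators run in polynomial time.
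\end{abstract}

\tableofcontents

\section{Introduction}

Group synchronization asks for $n$ unknown elements of a group, given corrupted versions of some of their ratios. The observed pairs form a measurement graph. When this graph is disconnected, or the noise is strong, one round of measurements cannot determine the elements accurately. Repeated rounds can make up for this, provided that the elements change slowly. This paper determines how much they help when the group is $\mathrm{SO}(2)$.

\subsection{Angular synchronization}

For $\mathrm{SO}(2)$ the unknowns are complex numbers $g_1^*,\dots,g_n^*$ of modulus one, and the data are noisy copies of $g_i^*\overline{g_j^*}$. Two noise models are standard.
\begin{itemize}
\item \textbf{Additive Gaussian noise (AGN) model \cite{BBS}.} Every pair is observed, with complex Gaussian noise of variance $\sigma^2$.
\item \textbf{Outliers model \cite{Singer}.} A pair is observed with probability $p$. An observation is uniform on the circle with probability $\eta$, and is exact otherwise.
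\end{itemize}
Spectral methods, semidefinite relaxations and power iterations all have guarantees in this static setting \cite{Singer,BBS,Boumal,LYS,ZB}. For the AGN model with $\sigma^2=o(n)$ and $n\to\infty$, Gao and Zhang \cite{GZ} proved that the minimax squared error, modulo a global phase, is $(1+o(1))\sigma^2/2$.

\subsection{Dynamic angular synchronization}

Araya, Cucuringu and Tyagi \cite{ACT} introduced a version with $T$ signals $g^*(1),\dots,g^*(T)\in\C^n$, each measured independently. The signals are anchored by $g_1^*(k)=1$ and satisfy $\sum_k\|g^*(k+1)-g^*(k)\|_2^2\le S_T$. The estimator analyzed there smooths the data matrices in time and then computes leading eigenvectors. Under conditions on $T$, its error in the AGN model satisfies
\begin{equation}\label{eq:oldAGN}
\|\hg-g^*\|_2^2\lesssim n^{5/3}\sigma^{4/3}T^{2/3}S_T^{1/3}+\sigma^2\log(4/\delta)
\end{equation}
with probability $1-\delta$ \cite[Corollary 1]{ACT}. In the Outliers model with fixed $\eta$ and $p\asymp1/n$, \cite[Corollary 2]{ACT} gives
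\begin{equation}\label{eq:oldOut}
\|\hg-g^*\|_2^2\lesssim n^3T^{2/3}S_T^{1/3}\log^{2/3}(1/\delta).
\end{equation}
To our knowledge these are the best available guarantees, and no minimax lower bound has been proved for the dynamic problem. We keep the models, the parameter class and the anchored loss of \cite{ACT}.

\paragraph{Main contributions.}
\begin{itemize}
\item For the AGN model we determine the minimax risk.
\begin{enumerate}
\item Its order is $\min\{nT,\sigma^2T,\sigma^2+\sigma^{4/3}T^{2/3}S_T^{1/3}\}$, with no condition on the parameters (Theorem \ref{thm:rate}). In particular the factor $n^{5/3}$ in \eqref{eq:oldAGN} can be removed.
\item When $\sigma^2\ll\sigma^{4/3}T^{2/3}S_T^{1/3}\ll T\min\{n,\sigma^2\}$, it equals
\[
(1+o(1))\Big(\frac{3}{4\pi^2}\Big)^{1/3}\Big(1-\frac1n\Big)^{2/3}\sigma^{4/3}T^{2/3}S_T^{1/3},
\]
whether $n$ is fixed or growing (Theorem \ref{thm:sharp}). An estimator that does not know $S_T$ attains the optimal order and comes arbitrarily close to this constant (Corollary \ref{cor:adapt}).
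\end{enumerate}
\item For the Outliers model we obtain a different rate.
\begin{enumerate}
\item The right side of \eqref{eq:oldOut} can be replaced by $S_T\log^2(nT/\delta)$, plus an exponentially small precision term (Theorem \ref{thm:out}). No polynomial dependence on $n$ or $T$ remains. The estimator does not use $S_T$, and the edge probabilities need not vary smoothly in time.
\item At bounded average degree this guarantee is optimal up to logarithms in all parameters, even as $\eta\to1$ (Theorem \ref{thm:outlow} and Remark \ref{rem:opt}).
\end{enumerate}
\end{itemize}

\subsection{Related work}

\paragraph{Dynamic pairwise measurements.}
Smoothing the data in time before applying a static method is the approach of \cite{ACT}, and of \cite{Bong,KT} for dynamic ranking. The linear analogue of our problem is studied in \cite{AKT}. Tyagi \cite{Tyagi} improves the bounds for that model and allows general graphs of layers; for the path, his analysis requires connected measurement graphs. The rate $T^{2/3}S_T^{1/3}$ is optimal for one real signal observed directly in Gaussian noise \cite{SWT}, and exact constants for such problems go back to Pinsker \cite{Pinsker}. We use Pinsker's filter and prior. His theorem does not apply here, because the observations are nonlinear and a single time point may carry almost no information.

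\paragraph{Static synchronization.}
We use the eigenvector comparison argument of \cite{BBS,Boumal} and the leave-one-out idea of \cite{ZB}. As in \cite{GZ}, sharp constants come from a power step on one side and the van Trees inequality \cite{GL} on the other. The Laplacian form of the Fisher information is known from \cite{BSAB}.

\paragraph{Multiple frequencies.}
Gao and Zhao \cite{GaoZhao} used entrywise powers of the data to reduce the error in the static Outliers model. Refining a phase from rough estimates of its powers $1,2,4,\dots$ is the principle of robust phase estimation \cite{Kitaev,KLY}. Algorithm \ref{alg:out} combines these two ideas. In the dynamic problem the drift spoils all frequencies above a cutoff, which is unknown and depends on the node and the time. We show that the refinement adapts to this cutoff.

\subsection{Paper structure}

Section \ref{sec:setup} defines the models and three estimators. Section \ref{sec:analysis} analyzes their common spectral step, and then treats the two noise models in turn. Section \ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

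\section{Problem setup and algorithms}\label{sec:setup}

\subsection{Notation}

We write $\iota=\sqrt{-1}$ and $\calC_m=\{z\in\C^m:|z_i|=1\text{ for all }i\}$. The conjugate transpose of $A$ is $A\her$, the entrywise product is $\circ$, and $A^{\circ f}$ is the entrywise $f$th power. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. The relation $a\ll b$ means $a/b\to0$.

Let $\ph(w)=w/|w|$, with $\ph(0)=1$, applied entrywise to vectors. We often use the inequality (see \cite{LYS})
\begin{equation}\label{eq:ph}
|\ph(w)-z|\le2|tw-z|\qquad\text{for }|z|=1,\ t>0.
\end{equation}
It holds because $\ph(w)$ is a point of the circle nearest to $tw$. It therefore remains valid if any other unit number is used for $\ph(0)$.

Let $M$ be the $T\times(T-1)$ incidence matrix of the path. The Laplacian $MM^\top$ has orthonormal cosine eigenvectors $v_0,\dots,v_{T-1}$ and eigenvalues $a_j^2$, where $v_0$ is constant and
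\begin{equation}\label{eq:path}
a_j=2\sin\frac{\pi j}{2T}\in\Big[\frac{2j}T,\frac{\pi j}T\Big],\qquad v_j(k)^2\le\frac2T.
\end{equation}

\subsection{Problem setup}

Throughout, $n,T\ge2$ and $S_T\ge0$. The vector $g^*\in\calC_{nT}$ stacks $g^*(1),\dots,g^*(T)\in\calC_n$.

\begin{assumption}[Anchoring and smoothness]\label{ass}
We have $g_1^*(k)=1$ for every $k$, and $\sum_{k=1}^{T-1}\|g^*(k+1)-g^*(k)\|_2^2\le S_T$.
\end{assumption}

This assumption is in force everywhere, and $\calG$ is the set of signals satisfying it. We observe Hermitian matrices $A(1),\dots,A(T)$ with zero diagonal. The entries $A_{ij}(k)$ with $i<j$ and $k\in[T]$ are independent.

\paragraph{AGN model.} Here $A_{ij}(k)=g_i^*(k)\overline{g_j^*(k)}+\sigma W_{ij}(k)$ with $\sigma>0$. The real and imaginary parts of $W_{ij}(k)$ are independent $\mathcal N(0,1/2)$ variables.

\paragraph{Outliers model.} Put $q=1-\eta\in(0,1]$. The entry $A_{ij}(k)$ is the \emph{inlier} $g_i^*(k)\overline{g_j^*(k)}$ with probability $qp(k)$, is uniform on the circle with probability $\eta p(k)$, and is $0$ otherwise.

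\medskip
In either model the minimax risk is
\[
\risk=\inf_{\hg}\sup_{g^*\in\calG}\E\|\hg-g^*\|_2^2,
\]
where $\hg$ ranges over all estimators with values in $\C^{nT}$. Our own estimators take values in $\calC_{nT}$.

\subsection{Block estimators}

Given $h\in[T]$, we split $[T]$ into $\lfloor T/h\rfloor$ intervals, called \emph{blocks}, with lengths between $h$ and $2h-1$. Each algorithm pools the data within blocks.

\subsubsection{Anchored spectral synchronization}

An error in the phase of node $1$ is passed on to all $n$ coordinates by the anchoring. We therefore treat that node separately. For a Hermitian $m\times m$ matrix $Y$ with zero diagonal and $m\ge2$, define
\begin{equation}\label{eq:Phi}
Y=\begin{bmatrix}0&b\her\\ b&\widetilde Y\end{bmatrix},\qquad x=\ph(u),\qquad \beta=\ph(x\her b),\qquad \Phi(Y)=\begin{bmatrix}1\\ \beta x\end{bmatrix}.
\end{equation}
Here $u$ is an eigenvector for the largest eigenvalue of $\widetilde Y$, chosen by a fixed measurable rule that depends on $\widetilde Y$ only up to positive scaling. For $m=1$ set $\Phi(Y)=1$. A tilde always denotes deletion of the first index.

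\begin{algorithm}[H]
\caption{Block averaging $+$ anchored spectral step}\label{alg:rate}
\begin{algorithmic}[1]
\State \textbf{Input:} $A(1),\dots,A(T)$ and $h\in[T]$.
\State For each block $I$, form $Y_I=|I|^{-1}\sum_{k\in I}A(k)$.
\State \textbf{Output:} $\hg(k)=\Phi(Y_I)$ for $k\in I$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Local refinement and global filtering}

To reach the exact constant we use shorter blocks, make each block estimate efficient by one power step, and leave the remaining smoothing to Pinsker's filter
\[
F_\kappa=\sum_{j=0}^{T-1}\ell_j(\kappa)v_jv_j^\top,\qquad \ell_j(\kappa)=(1-\kappa a_j)_+ .
\]
Projecting onto the circle can inflate the error of a value far inside the disc. For such values we return the unfiltered estimate.

\begin{algorithm}[H]
\caption{Local refinement $+$ Pinsker filter}\label{alg:sharp}
\begin{algorithmic}[1]
\State \textbf{Input:} $A(1),\dots,A(T)$, $\kappa\ge0$ and $\varepsilon\in(0,1/4]$.
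\State Form the block averages $Y_I$ with $h=\min\{T,\max\{1,\lceil\varepsilon\kappa\rceil\}\}$.
\State Set $y(k)=\ph\big((Y_I+I_n)\Phi(Y_I)\big)$ for $k\in I$, and $y'=(F_\kappa\otimes I_n)y$.
\State \textbf{Output:} $\hg_i(k)=\ph(y_i'(k))$ if $|y_i'(k)|\ge1-\sqrt\varepsilon$, and $\hg_i(k)=y_i(k)$ otherwise.
\end{algorithmic}
\end{algorithm}

\subsubsection{Frequency doubling}

In the Outliers model, raising the entries to a power $f$ multiplies the angles by $f$ and leaves the law of the outliers unchanged. A constant angular error at frequency $f$ thus corresponds to an error of order $1/f$ in the original angle. Below, $Y^{-i}$ is $Y$ with row and column $i$ deleted. The other indices keep their labels.

\begin{algorithm}[H]
\caption{Block pooling $+$ frequency doubling}\label{alg:out}
\begin{algorithmic}[1]
\State \textbf{Input:} $A(1),\dots,A(T)$, $h\in[T]$ and an integer precision $J\ge1$.
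\For{each block $I$ and each $i=2,\dots,n$}
\For{$t=0,\dots,J$}
\State Form $Y=\sum_{k\in I}A(k)^{\circ2^t}$, $w=\Phi(Y^{-i})$ and $U_t=\ph\big(\sum_{j\ne i}Y_{ij}w_j\big)$.
\State If $t=0$, set $y_0=U_0$. Otherwise let $y_t$ be a $2^t$th root of $U_t$ nearest to $y_{t-1}$.
\EndFor
\State Set $\hg_i(k)=y_J$ for $k\in I$.
\EndFor
\State \textbf{Output:} $\hg$, with $\hg_1(k)=1$ for all $k$.
\end{algorithmic}
\end{algorithm}

Algorithms \ref{alg:rate} and \ref{alg:sharp} compute one leading eigenvector per block. Algorithm \ref{alg:out} computes at most $n(J+1)$ per block.

\section{Analysis}\label{sec:analysis}

\subsection{Anchored spectral guarantee}

For a block $I$, let $z=z_I\in\calC_n$ be the value of $g^*$ at the first time in $I$. Define $\omega=\omega_I\in\R^n$ by $\omega_i=\max_{k\in I}|g_i^*(k)-z_i|$. Then $\omega_1=0$, $\|\omega\|_2\le2\sqrt n$, and for $k\in I$ and integers $f\ge1$,
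\begin{equation}\label{eq:drift}
\big|(g_i^*(k)\overline{g_j^*(k)})^f-(z_i\overline{z_j})^f\big|\le f(\omega_i+\omega_j).
\end{equation}

\begin{lemma}[Bias bound]\label{lem:bias}
We have $\sum_I|I|\,\|\omega_I\|_2^2\le4h(h-1)S_T$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\omega_i^2\le(|I|-1)\sum_{k,k+1\in I}|g_i^*(k+1)-g_i^*(k)|^2$. Sum over $i$ and $I$, using $|I|\le2h-1$.
\end{proof}

The next lemma is deterministic. The noise at the anchor enters it through a single inner product, whose two factors will be independent.

\begin{lemma}[Perturbation bound]\label{lem:pert}
Let $m\ge2$, $z\in\calC_m$ and $z_1=1$. Suppose that $Y=zz\her-I_m+\Delta+R$, where $\Delta$ and $R$ are Hermitian with zero diagonal, and $|\Delta_{ij}|\le\omega_i+\omega_j$ for a nonnegative vector $\omega$ with $\omega_1=0$. Put $r=(R_{j1})_{j\ge2}$. There is a unit number $\alpha$, depending only on $\widetilde Y$ and $z$, such that
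\[
\|\Phi(Y)-z\|_2\le\|\alpha x-\tilde z\|_2+\sqrt{m-1}\,|\beta-\alpha|
\le50\Big(\|\omega\|_2+\frac{\|\widetilde R\|_{op}+|x\her r|}{\sqrt{m-1}}\Big).
\]
\end{lemma}
\begin{proof}
The first inequality is the triangle inequality. Put $s=m-1$ and $E=\widetilde\Delta+\widetilde R$, and note that $\|\widetilde\Delta\|_{op}\le\|\widetilde\Delta\|_F\le2\sqrt s\|\omega\|_2$. Scale $u$ so that $\|u\|_2^2=s$, and choose $\alpha$ so that $u'=\alpha u$ has $\tilde z\her u'\ge0$. Since $u'$ is a leading eigenvector of $\tilde z\tilde z\her+E$,
\[
\frac s2\|u'-\tilde z\|_2^2=s(s-\tilde z\her u')\le s^2-(\tilde z\her u')^2\le (u')\her Eu'-\tilde z\her E\tilde z\le2\sqrt s\|E\|_{op}\|u'-\tilde z\|_2 .
\]
With \eqref{eq:ph} this gives
\[
e_0:=\|\alpha x-\tilde z\|_2\le8\|E\|_{op}/\sqrt s\le16\|\omega\|_2+8\|\widetilde R\|_{op}/\sqrt s .
\]
Next, $b=\alpha x+(\tilde z-\alpha x)+(\Delta_{j1})_{j\ge2}+r$, and the third vector has norm at most $\|\omega\|_2$. Using \eqref{eq:ph} again,
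\[
\sqrt s\,|\beta-\alpha|\le2\sqrt s\,|x\her b/s-\alpha|\le2\big(e_0+\|\omega\|_2+|x\her r|/\sqrt s\big).
\]
Add the last two displays.
\end{proof}

\subsection{Minimax rate under the AGN model}

On a block $I$, \eqref{eq:drift} gives
\begin{equation}\label{eq:block}
Y_I=zz\her-I_n+\Delta+\nu W,\qquad \nu^2=\sigma^2/|I|,\qquad|\Delta_{ij}|\le\omega_i+\omega_j,
\end{equation}
where $W$ is distributed as $W(1)$. Recall that $\prob(\|W\|_{op}>C(\sqrt n+t))\le Ce^{-t^2}$ for $t>0$; apply \cite[Theorem 4.4.5]{Vershynin} to the real and imaginary parts of the upper triangle. The vector $x$ in \eqref{eq:Phi} is independent of the first column of $W$. So $x\her(W_{j1})_{j\ge2}/\sqrt{n-1}$ is a standard complex Gaussian, and Lemma \ref{lem:pert} yields
\begin{equation}\label{eq:Z}
\|\Phi(Y_I)-z\|_2\le\|\alpha x-\tilde z\|_2+\sqrt{n-1}\,|\beta-\alpha|\le50(\|\omega\|_2+\nu Z_I),\qquad\E e^{Z_I^2/C}\le2.
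\end{equation}
The variables $Z_I$ are independent across blocks.

We compare the risk with the quantities
\begin{gather*}
\Psi=\min\{\sigma^2T,\ \sigma^2+\sigma^{4/3}T^{2/3}S_T^{1/3}\},\qquad \sigma_n^2=\sigma^2(1-1/n),\\
\calL(\kappa)=\kappa^2S_T+\sigma_n^2\sum_j\ell_j(\kappa)^2,\qquad
\calL^*=\min_{\kappa\ge0}\calL(\kappa),\qquad N=\frac{\calL^*}{\sigma_n^2},\qquad\rho=\frac{\calL^*}{nT}.
\end{gather*}
Thus $N$ is an effective number of temporal frequencies, and $\rho$ is an error per coordinate. The following standard calculations are proved in Appendix \ref{app:pinsker}.

\begin{lemma}[Filter weights]\label{lem:pinsker}
For every $\kappa\ge0$, with $T/0=\infty$,
\begin{equation}\label{eq:count}
\frac14\min\Big\{T,\max\Big\{1,\frac T{2\pi\kappa}\Big\}\Big\}\le\sum_j\ell_j(\kappa)^2\le\sum_j\ell_j(\kappa)\le\min\Big\{T,1+\frac T{2\kappa}\Big\}.
\end{equation}
Moreover $\calL^*\asymp\Psi$, and $\calL$ has a minimizer $\kappa^*\in(0,T/2]$ whose weights $\ell_j=\ell_j(\kappa^*)$ satisfy
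\begin{equation}\label{eq:foc}
\kappa^*S_T=\sigma_n^2\sum_ja_j\ell_j,\qquad N=\sum_j\ell_j,\qquad\max_ja_j\ell_j\le\frac CN\sum_ja_j\ell_j .
\end{equation}
\end{lemma}

One Bayesian argument, given in Appendix \ref{app:low}, supplies the lower bounds for both the rate and the constant.

\begin{proposition}[Lower bound]\label{prop:low}
In the AGN model, $\risk\ge c\min\{nT,\calL^*\}$ and $\risk\ge(1-CN^{-1/4}-4\rho)\calL^*$.
\end{proposition}

\paragraph{Optimal choice of $h$.} The bias $h(h-1)S_T$ and the variance $\sigma^2T/h$ are balanced by
\begin{equation}\label{eq:hstar}
m^*=\min\big\{T,\ 1+\lfloor(T^2S_T/\sigma^2)^{1/3}\rfloor\big\},\qquad h^*=\lceil T/m^*\rceil .
\end{equation}

\begin{theorem}[Main result: minimax rate under the AGN model]\label{thm:rate}
For every $\delta\in(0,1)$, the output of Algorithm \ref{alg:rate} with $h=h^*$ satisfies, with probability at least $1-\delta$,
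\begin{equation}\label{eq:hp}
\|\hg-g^*\|_2^2\le C\big(\Psi+\sigma^2\log(1/\delta)\big).
\end{equation}
Furthermore, for all $n,T\ge2$, $\sigma>0$ and $S_T\ge0$,
\[
\risk\asymp\min\big\{nT,\ \sigma^2T,\ \sigma^2+\sigma^{4/3}T^{2/3}S_T^{1/3}\big\}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:Z} and Lemma \ref{lem:bias}, $\|\hg-g^*\|_2^2\lesssim h(h-1)S_T+\sigma^2\sum_IZ_I^2$. There are at most $m^*$ blocks. Markov's inequality for $\exp(\sum_IZ_I^2/C)$ gives $\sum_IZ_I^2\lesssim m^*+\log(1/\delta)$ with probability at least $1-\delta$. If $m^*=T$, the bias term is zero. Otherwise $(m^*)^3>T^2S_T/\sigma^2$, and $h(h-1)S_T\le2(T/m^*)^2S_T\le2\sigma^2m^*$. Since $\sigma^2m^*\le\Psi$, this proves \eqref{eq:hp}.

Integrating \eqref{eq:hp} and using $\|\hg-g^*\|_2^2\le4nT$ bounds $\risk$ from above. Proposition \ref{prop:low} and Lemma \ref{lem:pinsker} bound it from below.
\end{proof}

\begin{remark}
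Suppose that $\sigma\gtrsim1$. Then the mean squared error $\risk/T$ tends to zero if and only if $\sigma^2=o(T)$ and $\sigma^4S_T=o(T)$, however fast $n$ grows. For $S_T=0$ the risk has order $\min\{nT,\sigma^2\}$, whereas the bound in \cite{ACT} has order $n^2\sigma^2$.
\end{remark}

\subsection{Exact constant and adaptation under the AGN model}

The power step in Algorithm \ref{alg:sharp} turns each block into a direct Gaussian observation of $z$, up to a second-order remainder. The proof of the next lemma is in Appendix \ref{app:exp}.

\begin{lemma}[Linear expansion]\label{lem:exp}
Under \eqref{eq:block},
\[
\ph\big((Y_I+I_n)\Phi(Y_I)\big)=z+\iota\,z\circ\xi+r,\qquad\E\|r\|_2^2\le C\big(\|\omega\|_2^2+\nu^4/n\big).
\]
Here $\xi\in\R^n$ is a centered Gaussian vector determined by $W$ and $z$, with $\xi_1=0$ and $\E\xi_i^2=\nu^2/n$ for $i\ge2$.
\end{lemma}

\begin{proposition}[Risk of the filtered estimator]\label{prop:up}
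If $\calL(\kappa)\le\varepsilon^4nT$, the output of Algorithm \ref{alg:sharp} satisfies $\E\|\hg-g^*\|_2^2\le(1+C\sqrt\varepsilon)\calL(\kappa)$.
\end{proposition}
\begin{proof}
Write $\calL=\calL(\kappa)$. The choice of $h$ gives $h(h-1)S_T\le2\varepsilon^2\calL$. It also gives $T/h\le\min\{T,\max\{1,T/(\varepsilon\kappa)\}\}$, so $\sigma^2T/h\lesssim\calL/\varepsilon$ by \eqref{eq:count}. Hence
\[
\sum_I|I|\frac{\nu_I^4}n\le\frac{(\sigma^2T/h)^2}{nT}\lesssim\frac{\calL^2}{\varepsilon^2nT}\le\varepsilon^2\calL .
\]
Define $\zeta(k)=\iota z_I\circ\xi_I$ for $k\in I$, and $r=y-g^*-\zeta$. Lemmas \ref{lem:bias} and \ref{lem:exp} imply
\begin{equation}\label{eq:rem}
\E\|r\|_2^2+\E\|\zeta\|_4^4\lesssim\varepsilon^2\calL .
\end{equation}

\emph{Filtering.} Since $1-\ell_j(\kappa)\le\kappa a_j$, we have $\|((F_\kappa-I_T)\otimes I_n)g^*\|_2^2\le\kappa^2S_T$. The vectors $\xi_I$ are centered and independent, and the normalized indicators $\ones_I/\sqrt{|I|}$ are orthonormal. Therefore
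\[
\E\|(F_\kappa\otimes I_n)\zeta\|_2^2=\sigma_n^2\sum_I\frac{\|F_\kappa\ones_I\|_2^2}{|I|}\le\sigma_n^2\sum_j\ell_j(\kappa)^2 .
\]
The two bounds add up to $\calL$. As $\|F_\kappa\|_{op}=1$, \eqref{eq:rem} gives $(\E\|y'-g^*\|_2^2)^{1/2}\le(1+C\varepsilon)\sqrt\calL$.

\emph{Rounding.} Fix a coordinate $l\in[nT]$. If $|y_l'|\ge1-\sqrt\varepsilon$, we use the identity
\[
|y_l'-g_l^*|^2=(|y_l'|-1)^2+|y_l'|\,|\ph(y_l')-g_l^*|^2 .
\]
Otherwise $|y_l'-g_l^*|\ge\sqrt\varepsilon$, and we use $|y_l-g_l^*|\le|\zeta_l|+|r_l|\le\sqrt\varepsilon+|\zeta_l|^2/\sqrt\varepsilon+|r_l|$. In both cases
\[
|\hg_l-g_l^*|\le(1-\sqrt\varepsilon)^{-1/2}|y_l'-g_l^*|+|\zeta_l|^2/\sqrt\varepsilon+|r_l| .
\]
Minkowski's inequality and \eqref{eq:rem} now give $(\E\|\hg-g^*\|_2^2)^{1/2}\le(1+C\sqrt\varepsilon)\sqrt\calL$.
\end{proof}

\begin{theorem}[Main result: exact risk under the AGN model]\label{thm:sharp}
If $\rho\le4^{-4}$, then
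\[
1-CN^{-1/4}-4\rho\ \le\ \risk/\calL^*\ \le\ 1+C\rho^{1/8}.
\]
The upper bound is attained by Algorithm \ref{alg:sharp} with $\kappa=\kappa^*$ and $\varepsilon=\rho^{1/4}$. In particular, along any sequence of parameters with $\sigma^2\ll\sigma^{4/3}T^{2/3}S_T^{1/3}\ll T\min\{n,\sigma^2\}$,
\[
\risk=(1+o(1))\Big(\frac3{4\pi^2}\Big)^{1/3}\Big(1-\frac1n\Big)^{2/3}\sigma^{4/3}T^{2/3}S_T^{1/3}.
\]
\end{theorem}
\begin{proof}
The first statement combines Propositions \ref{prop:low} and \ref{prop:up}. Along the given sequence, $N\to\infty$, $\rho\to0$, and $\kappa_0=(\sigma^2T/S_T)^{1/3}$ satisfies $1\ll\kappa_0\ll T$. Since $\calL^*\asymp\kappa_0^2S_T=\sigma^2T/\kappa_0$, the definition of $\calL$ and \eqref{eq:count} force $\kappa^*\asymp\kappa_0$. Uniformly for $\kappa\asymp\kappa_0$, a Riemann sum gives $\sum_j\ell_j(\kappa)^2=(1+o(1))T/(3\pi\kappa)$. The minimum of $\kappa^2S_T+\sigma_n^2T/(3\pi\kappa)$ is the stated expression.
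\end{proof}

The first column of $A(k)$ observes $g^*(k)$ directly in white noise. That is enough to choose among tuning parameters, as we show in Appendix \ref{app:adapt}.

\begin{corollary}[Unknown smoothness]\label{cor:adapt}
Fix $\varepsilon\in(0,1/4]$. There is a randomized polynomial-time estimator, using $\sigma$ and $\varepsilon$ but not $S_T$, with the following properties.
\begin{enumerate}
\item For every $S_T\ge0$ it satisfies \eqref{eq:hp}, with $C\varepsilon^{-3}$ in place of $C$.
\item Along any sequence with $N\to\infty$ and $\rho\to0$, its maximal risk over $\calG$ is at most $(1+C\sqrt\varepsilon+o(1))\risk$.
\end{enumerate}
\end{corollary}

\subsection{Recovery under the Outliers model}

Assume that $p_{\min}=\min_kp(k)>0$, and define
\[
\lambda=q^2(n-1)p_{\min}.
\]
We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. If $X_l$ are independent centered complex $m\times m$ matrices with $\|X_l\|_{op}\le B$, and both $\sum_l\E X_lX_l\her$ and $\sum_l\E X_l\her X_l$ have norm at most $V$, then
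\begin{equation}\label{eq:bern}
\prob\Big(\Big\|\sum_lX_l\Big\|_{op}\ge s\Big)\le2m\exp\Big(-\frac{s^2/2}{V+Bs/3}\Big).
\end{equation}
For a given block, put $\Omega_i=\omega_i+\|\omega\|_2/\sqrt{n-1}$. Let $\angle$ denote arc distance on the unit circle.

\begin{lemma}[One frequency]\label{lem:freq}
Fix a block, a node $i\ge2$, and $t\le J$ with $2^t\Omega_i\le1/200$. Then $\angle(U_t,z_i^{2^t})\le\pi/6$ with probability at least $1-2ne^{-c\lambda h}$.
\end{lemma}
\begin{proof}
Put $f=2^t$, $P=\sum_{k\in I}p(k)$ and $\gamma=10^{-3}$. Dividing $Y$ by $qP$ changes neither $w$ nor $U_t$. The $f$th power of an outlier has mean zero. So after this division, \eqref{eq:drift} gives
\[
Y=z^{\circ f}(z^{\circ f})\her-I_n+\Delta+R,\qquad|\Delta_{jl}|\le f(\omega_j+\omega_l),\qquad R=Y-\E Y .
\]
Suppose that $n\ge3$, and let $x,r,\widetilde R$ be the objects of Lemma \ref{lem:pert} for the matrix $Y^{-i}$. Then $x$ is independent of $r$, and $w$ is independent of row $i$ of $R$. Consider
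\[
\widetilde R,\qquad x\her r\ \text{ given }x,\qquad\sum_{j\ne i}R_{ij}w_j\ \text{ given }w.
\]
Each is a sum of independent centered terms indexed by a pair and a time. The entries of $x$ and $w$ have modulus one, and $\E|A_{jl}(k)^f|^2=p(k)$. Thus \eqref{eq:bern} applies with $B=2/(qP)$ and $V=(n-1)/(q^2P)$. All three sums have norm at most $\gamma(n-1)$, outside an event of probability at most
\[
2n\exp\big(-\gamma^2q^2(n-1)P/4\big)\le2ne^{-c\lambda h}.
\]
Off this event, Lemma \ref{lem:pert} and $n-2\ge(n-1)/2$ give
\[
\Big(\sum_{j\ne i}|w_j-z_j^f|^2\Big)^{1/2}\le50f\|\omega\|_2+150\gamma\sqrt{n-1}.
\]
For $n=2$ the left side is zero, and only the third sum is needed. In either case, expanding $Y_{ij}$ and using Cauchy--Schwarz,
\[
\Big|\frac1{n-1}\sum_{j\ne i}Y_{ij}w_j-z_i^f\Big|\le(50f\Omega_i+150\gamma)+f\Omega_i+\gamma<\frac12 .
\]
A point within distance $1/2$ of a unit number makes an angle of at most $\pi/6$ with it.
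\end{proof}

Lemma \ref{lem:freq} says nothing about frequencies above $1/(200\Omega_i)$. The next lemma shows that they can do little harm.

\begin{lemma}[Unwrapping]\label{lem:unwrap}
Let $t_0\le J$, and suppose that $\angle(U_t,z_i^{2^t})\le\pi/6$ for $0\le t\le t_0$. Then $|y_J-z_i|\le4\cdot2^{-t_0}$, whatever the values of $U_t$ for $t>t_0$.
\end{lemma}
\begin{proof}
We claim that $\angle(y_t,z_i)\le2^{-t}\pi/6$ for $t\le t_0$. This holds for $t=0$. For $t\ge1$, some $2^t$th root of $U_t$ lies within $2^{-t}\pi/6$ of $z_i$. By induction it lies within $2^{-t}\pi/2$ of $y_{t-1}$. The roots are $2\pi2^{-t}$ apart, so this root is $y_t$, and the claim follows. For every $t\ge1$ we have $\angle(y_t,y_{t-1})\le2^{-t}\pi$. Summing over $t>t_0$ gives $\angle(y_J,z_i)\le(7\pi/6)2^{-t_0}$.
\end{proof}

\begin{theorem}[Main result: $g^*$ recovery under the Outliers model]\label{thm:out}
Let $\hg$ be the output of Algorithm \ref{alg:out}.
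\begin{enumerate}
\item For every $h\in[T]$ and $J\ge1$,
\[
\E\|\hg-g^*\|_2^2\le C\big(h(h-1)S_T+nT4^{-J}+n^3TJe^{-c\lambda h}\big).
\]
\item Let $\delta\in(0,1)$ and $h=\lceil C_0\lambda^{-1}\log(nTJ/\delta)\rceil$, where $C_0$ is a large absolute constant. If $h\le T$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:out}
\|\hg-g^*\|_2^2\le C\Big(\frac{S_T\log^2(nTJ/\delta)}{(1-\eta)^4(np_{\min})^2}+nT4^{-J}\Big).
\end{equation}
If $h=1$, the first term on the right can be omitted.
\end{enumerate}
\end{theorem}
\begin{proof}
Call a block good if the conclusion of Lemma \ref{lem:freq} holds for all $i\ge2$ and $t\le J$ with $2^t\Omega_i\le1/200$. A block is bad with probability at most $4n^2Je^{-c\lambda h}$.

On a good block, fix $i\ge2$ and let $t_0$ be the largest such $t$. Either $t_0=J$ or $2^{-t_0}<400\Omega_i$. If there is no such $t$, then $|y_J-z_i|\le2<400\Omega_i$. By Lemma \ref{lem:unwrap}, in all cases
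\[
|\hg_i(k)-g_i^*(k)|\le1601\,\Omega_i+4\cdot2^{-J}\qquad(k\in I).
\]
Since $\sum_{i\ge2}\Omega_i^2\le4\|\omega\|_2^2$, Lemma \ref{lem:bias} bounds the total squared error on good blocks by $C(h(h-1)S_T+nT4^{-J})$. A bad block contributes at most $4n|I|$, which proves part 1. In part 2 all blocks are good with probability at least $1-\delta$, and $h(h-1)\le2(C_0\lambda^{-1}\log(nTJ/\delta))^2$.
\end{proof}

\begin{remark}
We compare Theorem \ref{thm:out} with \cite{ACT}.
\begin{enumerate}
\item For fixed $\eta$ and $p_{\min}\asymp1/n$, the choice $J=nT$ in \eqref{eq:out} gives $C(S_T\log^2(nT/\delta)+2^{-nT})$ in place of \eqref{eq:oldOut}.
\item Fix $n$, $p_{\min}$ and $\eta$, and let $1\le S_T=o(T)$. Taking $h$ and $J$ to be large multiples of $\log(T/S_T)$ in part 1 gives risk $O(S_T\log^2(T/S_T))=o(T^{2/3}S_T^{1/3})$. A footnote in \cite{ACT} anticipates that the Gaussian dependence on $T$ carries over to more general sub-Gaussian noise. For the Outliers model it does not. The gain comes from the exactness of the inliers in this model.
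\item The regularity condition on $k\mapsto p(k)$ in \cite[Assumption 3]{ACT} is not needed. Our proof only uses a lower bound on $\sum_{k\in I}p(k)$ for each block.
\end{enumerate}
\end{remark}

\subsection{Lower bounds under the Outliers model}

Let $p(k)=p\in(0,1/2]$ for all $k$, and put $d=(n-1)p$, so that $\lambda=q^2d$. There are two obstacles to estimation. First, a node receives no inlier for about $1/(qd)$ steps at a time. Second, if its path is random at all scales, its inliers resemble outliers for nearly $1/(q^2d)$ steps. Appendix \ref{app:outlow} turns these observations into the following bounds.

\begin{theorem}[Main result: lower bounds under the Outliers model]\label{thm:outlow}\leavevmode
\begin{enumerate}
\item Let $d_0\ge1$, $d\le d_0$ and $T\ge3+1/\lambda$. There is $c_0>0$, depending only on $d_0$, such that
\begin{align}
\risk&\ge c_0\min\Big\{nT,\ \frac{S_T}{(qd)^2}\Big\},\label{eq:low1}\\
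\risk&\ge c_0\min\Big\{nT,\ \frac{S_T}{\lambda^2\log^4(e+1/\lambda)}\Big\}\qquad\text{if }S_T\ge1.\label{eq:low2}
\end{align}
\item For any $d$, any even $H$ with $2\le H\le T-1$, and any estimator, there is $g^*\in\calG$ with
\[
\prob\big(\|\hg-g^*\|_2^2\ge c\min\{nH,\ S_TH^2\}\big)\ge\tfrac12e^{-2qdH}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]\label{rem:opt}
Let $d\le d_0$, $S_T\ge1$ and $T\ge3+C\log(nT)/\lambda$. Take $J=nT$ and $\delta=1/(nT)$ in \eqref{eq:out}. With constants depending only on $d_0$,
\[
\min\Big\{nT,\frac{S_T}{\lambda^2\log^4(e+1/\lambda)}\Big\}\lesssim\risk\lesssim\min\Big\{nT,\frac{S_T\log^2(nT)}{\lambda^2}\Big\}.
\]
The squared logarithm in \eqref{eq:out} is itself necessary at high confidence. Let $H$ be the largest even integer not exceeding $\log(1/(4\delta))/(2qd)$, and suppose that $2\le H<T$ and $S_TH\le n$. By part 2, every estimator has error at least $cS_T\log^2(1/(4\delta))/(qd)^2$ with probability at least $2\delta$ at some signal. For fixed $\eta$ and $\delta\le1/(4nTJ)$, this matches the first term of \eqref{eq:out} up to a constant.
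\end{remark}

\section{Concluding remarks}\label{sec:conc}

The two standard noise models have different minimax rates in the dynamic setting. Under Gaussian noise, estimating all $n$ trajectories is asymptotically as hard as denoising one real signal with noise variance $\sigma^2(1-1/n)$. Under outliers, the error is nearly linear in $S_T$.

Some questions remain. Our bounds on the expected risk in the Outliers model differ by logarithmic factors, and the lower bounds assume bounded average degree. When $\eta\to1$, they match the upper bound only for $S_T\ge1$. It would also be useful to treat Gaussian noise and outliers together, and to replace $\mathrm{SO}(2)$ by other compact groups.

\appendix

\section{Proof of Lemma \ref{lem:pinsker}}\label{app:pinsker}

By \eqref{eq:path}, $\ell_j(\kappa)\ge1/2$ for $j\le T/(2\pi\kappa)$, and $\ell_j(\kappa)=0$ for $j\ge T/(2\kappa)$. This proves \eqref{eq:count}. Consequently
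\[
\calL(\kappa)\asymp\kappa^2S_T+\sigma^2\min\{T,1+T/\kappa\},
\]
and the infimum of the right side has order $\Psi$.

If $S_T=0$, take $\kappa^*=T/2$. Only $\ell_0=1$ is then nonzero, and \eqref{eq:foc} is immediate. Let $S_T>0$. The function $\calL$ is convex and continuously differentiable, with $\calL'(0)<0<\calL'(T/2)$. The equation $\calL'(\kappa^*)=0$ is the first identity in \eqref{eq:foc}. It implies $\calL^*=\sigma_n^2\sum_j\ell_j(\kappa^*a_j+\ell_j)=\sigma_n^2\sum_j\ell_j$, which is the second.

Let $m$ be the largest index with $\ell_m>0$, so that $N\le m+1$. The last claim is trivial if $m<8$. Otherwise, for $j\le m/4$ we have $\kappa^*a_j\le a_j/a_m\le\pi/8<1/2$. Hence $\sum_ja_j\ell_j\ge\sum_{j\le m/4}j/T\gtrsim m^2/T$, while $\max_ja_j\ell_j\le\pi m/T$. \qed

\section{Proof of Proposition \ref{prop:low}}\label{app:low}

Write $g_i^*(k)=e^{\iota\theta_i(k)}$ for $i\ge2$, with $\theta\in\R^{(n-1)T}$. Each entry $A_{ij}(k)$ with $i<j$ has Fisher information $2/\sigma^2$ about the corresponding angle difference. So the Fisher information for $\theta$ is the constant matrix $I_T\otimes\Sigma^{-1}$, where
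\[
\Sigma^{-1}=\frac2{\sigma^2}(nI_{n-1}-\ones\ones^\top),\qquad\Sigma=\frac{\sigma^2}{2n}(I_{n-1}+\ones\ones^\top).
\]
In particular $\Sigma_{ii}=\sigma^2/n$ and $\Tr\Sigma=\sigma_n^2$.

\paragraph{The prior.} Fix $\varepsilon\in(0,1/4]$ and $t_0>0$. For $j\ge1$ put $t_j=\ell_j/(\kappa^*a_j)$, so that $t_j/(1+t_j)=\ell_j$. Let
\[
\theta=Bx,\qquad B=(1-2\varepsilon)\sum_{j=0}^{T-1}\sqrt{t_j}\,v_jv_j^\top\otimes\Sigma^{1/2},\qquad D=(M^\top\otimes I_{n-1})B .
\]
Since $|e^{\iota s}-e^{\iota t}|\le|s-t|$, the signal lies in $\calG$ whenever $\|Dx\|_2^2\le S_T$. By \eqref{eq:foc},
\[
\|D\|_F^2=(1-2\varepsilon)^2S_T,\qquad\|D\|_{op}^2\le CS_T/N .
\]
Let $\varphi$ be the standard Gaussian density. We give $x$ the density $\chi^2\varphi/Z$, where
\[
\chi(x)=\min\Big\{1,\frac{(\sqrt{S_T}-\|Dx\|_2)_+}{\varepsilon\sqrt{S_T}}\Big\},\qquad Z=\int\chi^2\varphi .
\]
If $S_T=0$, then $D=0$ and we take $\chi\equiv1$. The resulting prior is supported on $\calG$. The Lipschitz constant $L_\chi$ of $\chi$ is at most $C/(\varepsilon\sqrt N)$. In any unit direction $u$, the Fisher information of the prior is
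\[
\frac1Z\int(2\partial_u\chi-\chi\,u^\top x)^2\varphi\le K:=\frac{(1+2L_\chi)^2}Z .
\]

We bound $K$ for two choices of $\varepsilon$. Note that $Z$ is at least the Gaussian probability that $\|Dx\|_2\le(1-\varepsilon)\sqrt{S_T}$. For $\varepsilon=1/4$, Markov's inequality gives $Z\ge5/9$, and so $K\le C$. For general $\varepsilon$, under $\varphi$ the variable $\|Dx\|_2$ has mean at most $\|D\|_F$. Its variance is at most $\|D\|_{op}^2$, by the Gaussian Poincar\'e inequality. Chebyshev's inequality gives $Z\ge1-C/(\varepsilon^2N)$. For $\varepsilon=N^{-1/4}/4$ and $N$ above an absolute constant, we obtain $K\le1+CN^{-1/4}$.

\paragraph{A van Trees inequality on the circle.} We may assume that the entries of $\hg$ lie in the unit disc, since projection onto the disc reduces the error. Let $s$ be the gradient in $x$ of the logarithm of the joint density of $x$ and the data. Then
\[
\E ss^\top\preceq\mathcal J:=B^\top(I_T\otimes\Sigma^{-1})B+KI .
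\]
Put $\Gamma=B\mathcal J^{-1}B^\top$. Fix a coordinate $l$ of $\theta$, with basis vector $e_l$, and write $\hg_le^{-\iota\theta_l}=X+\iota X'$ with $X,X'$ real. For fixed data, $\nabla_xX'=-XB^\top e_l$. Integration by parts gives $\E[X's]=(\E X)B^\top e_l$. Taking the inner product with $\mathcal J^{-1}B^\top e_l$ and applying Cauchy--Schwarz, we find $\E(X')^2\ge(\E X)^2\Gamma_{ll}$. Hence
\begin{equation}\label{eq:vt}
\E|\hg_l-e^{\iota\theta_l}|^2\ge(1-\E X)^2+(\E X)^2\Gamma_{ll}\ge\frac{\Gamma_{ll}}{1+\Gamma_{ll}} .
\end{equation}

\paragraph{Summing over coordinates.} With $b=(1-2\varepsilon)^2\le1\le K$,
\[
\Gamma=\sum_j\frac{bt_j}{K+bt_j}\,v_jv_j^\top\otimes\Sigma,\qquad\frac bK\cdot\frac{t_j}{1+t_j}\le\frac{bt_j}{K+bt_j}\le\ell_j .
\]
By \eqref{eq:path}, $\Gamma_{ll}\le2\sigma^2N/(nT)\le4\rho$. Sum \eqref{eq:vt} over $l$ and let $t_0\to\infty$, which does not affect $K$. This gives
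\[
\risk\ge\frac{(1-2\varepsilon)^2}K\cdot\frac{\calL^*}{1+4\rho}.
\]
The two choices of $\varepsilon$ yield the two claims. For bounded $N$, the second claim is trivial once $C$ is large enough. \qed

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

Let $y=\ph((Y_I+I_n)\Phi(Y_I))$. Define
\[
\phi_i=\nu\overline{z_i}(Wz)_i/n,\qquad\xi_i=\imag(\phi_i-\phi_1),\qquad r=y-z-\iota z\circ\xi .
\]
The array $G_{ij}=\imag(\overline{z_i}W_{ij}z_j)$ is antisymmetric, with independent $\mathcal N(0,1/2)$ entries above the diagonal. For $i\ge2$,
\[
\xi_i=\frac\nu n\Big(2G_{i1}+\sum_{j\ne1,i}(G_{ij}-G_{1j})\Big),
\]
which has variance $\nu^2/n$. If $\nu^2>n$, then $\E\|r\|_2^2\le8n+2\nu^2\le10\nu^4/n$. So assume that $\nu^2\le n$.

\paragraph{Linearization.} For all $a,s\in\C$, and any unit value of $\ph(0)$,
\begin{equation}\label{eq:lin}
|\ph(1+a+s)-e^{\iota\imag a}|\le6(|a|^2+|s|).
\end{equation}
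This is trivial if $|a|>1$. If $|a|\le1$, apply \eqref{eq:ph} with $t=e^{-\real a}$ and use $|e^a-1-a|\le|a|^2$.

With $\alpha$ from Lemma \ref{lem:pert}, put $w=\alpha\overline\beta\,\Phi(Y_I)$ and $V=(Y_I+I_n)w/n$. Then $\tilde w=\alpha x$ is independent of the first row of $W$. Also $|w_1-1|=|\alpha-\beta|$, so \eqref{eq:Z} gives
\begin{equation}\label{eq:w}
\|w-z\|_2\le50(\|\omega\|_2+\nu Z_I).
\end{equation}
The first entry of $(Y_I+I_n)\Phi(Y_I)$ is $1+|x\her b|>0$. Therefore $y_i=\ph(V_i)\overline{\ph(V_1)}$, with a suitable unit value for $\ph(V_i)$ if $V_i=0$. By \eqref{eq:block},
\[
\overline{z_i}V_i=1+\mu+\phi_i+s_i,\qquad\mu=\frac{z\her(w-z)}n,\qquad s_i=\frac{\overline{z_i}\big(\Delta w+\nu W(w-z)\big)_i}n .
\]
Apply \eqref{eq:lin} at the indices $i$ and $1$, with $a=\mu+\phi_i$ and $a=\mu+\phi_1$. The common phase $e^{\iota\imag\mu}$ cancels. Since $|e^{\iota\xi_i}-1-\iota\xi_i|\le\xi_i^2/2$, we get $|r_i|\lesssim|\mu|^2+|\phi_i|^2+|\phi_1|^2+|s_i|+|s_1|$. Thus
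\[
\E\|r\|_2^2\lesssim n\max_i\E|\phi_i|^4+n\E|\mu|^4+\E\|s\|_2^2+n\E|s_1|^2 .
\]

\paragraph{The four terms.} The first is at most $2\nu^4/n$. By \eqref{eq:w} and $\|\omega\|_2^2\le4n$, the second satisfies
\[
n\E|\mu|^4\le\E\|w-z\|_2^4/n\lesssim\|\omega\|_2^2+\nu^4/n .
\]
For the third, $\|s\|_2\le2\|\omega\|_2+\nu\|W\|_{op}\|w-z\|_2/n$. Cauchy--Schwarz, $\E\|W\|_{op}^4\lesssim n^2$ and \eqref{eq:w} give
\[
\E\|s\|_2^2\lesssim\|\omega\|_2^2+\frac{\nu^2}n(\|\omega\|_2^2+\nu^2)\lesssim\|\omega\|_2^2+\nu^4/n .
\]
For the fourth, $\omega_1=0$ implies $|(\Delta w)_1|\le\sqrt n\|\omega\|_2$. Since $W_{11}=0$ and $\tilde w$ is independent of the first row of $W$, we have $\E|(W(w-z))_1|^2=\E\|\tilde w-\tilde z\|_2^2$. Hence
\[
n\E|s_1|^2\le2\|\omega\|_2^2+\frac{2\nu^2}n\E\|w-z\|_2^2\lesssim\|\omega\|_2^2+\nu^4/n .
\]
This completes the proof. \qed

\section{Proof of Corollary \ref{cor:adapt}}\label{app:adapt}

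We use Gaussian sample splitting \cite{Nem} and penalized selection \cite{BM}. Draw an independent copy $W'$ of the noise, and set $A'=A+\varepsilon\sigma W'$ and $A''=A-\sigma W'/\varepsilon$. These are independent AGN samples with variances $(1+\varepsilon^2)\sigma^2$ and $\varsigma^2=(1+\varepsilon^{-2})\sigma^2$. Stacking the first columns of $A''(k)+I_n$ gives $b''=g^*+\varsigma\zeta$. The entries of $\zeta$ vanish at the anchor, and are independent standard complex Gaussians elsewhere.

\paragraph{Selection.} Let $\overline m=\lceil T/\varepsilon\rceil$. For $m\in[\overline m]$, compute two candidates from $A'$. Candidate $2m-1$ is Algorithm \ref{alg:rate} with $h=\lceil T/m\rceil$. Candidate $2m$ is Algorithm \ref{alg:sharp} with parameter $\varepsilon$, and with $\kappa=T/m$ if $m<\overline m$ and $\kappa=0$ if $m=\overline m$. Return the candidate $\hg^{(l)}$ that minimizes
\[
\|b''-\hg^{(l)}\|_2^2+2\varsigma^2\varepsilon^{-1}\log l .
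\]
Put $u_l=\hg^{(l)}-g^*$ and condition on $A'$. If $u_l\ne0$, then $|\zeta\her u_l|^2/\|u_l\|_2^2$ is exponential with mean one. So with probability at least $1-\delta$, for all $l$,
\[
2\varsigma|\zeta\her u_l|\le2\varsigma\|u_l\|_2\sqrt{\log(2l^2/\delta)}\le\varepsilon\|u_l\|_2^2+\varsigma^2\varepsilon^{-1}\log(2l^2/\delta).
\]
Expanding the criterion shows that on this event the selected estimator satisfies
\begin{equation}\label{eq:oracle}
\|\hg-g^*\|_2^2\le\frac{1+\varepsilon}{1-\varepsilon}\|u_l\|_2^2+C\varepsilon^{-3}\sigma^2\log(2l/\delta)\qquad\text{for all }l .
\end{equation}

\paragraph{Part 1.} Take $l=2m^*-1$, with $m^*$ given by \eqref{eq:hstar} for the noise level of $A'$. Apply Theorem \ref{thm:rate} and \eqref{eq:oracle}, each with $\delta/2$, and use $\sigma^2\log(2l)\lesssim\sigma^2m^*\lesssim\Psi$.

\paragraph{Part 2.} If $\kappa^*\le\varepsilon$, take $m=\overline m$. All weights $\ell_j(\kappa^*)$ are then at least $1-2\varepsilon$, so $\calL(0)\le(1-2\varepsilon)^{-2}\calL^*$. Otherwise take $m=\lfloor T/\kappa^*\rfloor<\overline m$. Then $m\ge2N-3$ by \eqref{eq:count}, and $\calL(T/m)\le(1+1/m)^2\calL^*$. In both cases \eqref{eq:count} gives $m\lesssim N/\varepsilon$.

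Passing from $A$ to $A'$ multiplies $\calL(\kappa)$ by at most $1+\varepsilon^2$. As $\rho\to0$, Proposition \ref{prop:up} eventually applies, and $\E\|u_{2m}\|_2^2\le(1+C\sqrt\varepsilon+o(1))\calL^*$. Integrating \eqref{eq:oracle} adds $C\varepsilon^{-3}\sigma^2\log(CN/\varepsilon)=o(\calL^*)$. Finally $\calL^*/\risk\to1$ by Theorem \ref{thm:sharp}. \qed

\section{Proof of Theorem \ref{thm:outlow}}\label{app:outlow}

We may assume that $S_T>0$. For even $H$ let $\tau(k)=1-|2k/H-1|$ for $0\le k\le H$. The squared increments of $\tau$ sum to $4/H$, and $\tau(k)\ge1/2$ for at least $H/2$ values of $k$.

\paragraph{Reduction to one cell.} We follow Assouad's method (see \cite{Tsy}). Let $H\le T-1$. A \emph{cell} consists of a node $i\ge2$ and an interval $\{k_0,\dots,k_0+H\}\subset[T]$ with $k_0\equiv1\pmod H$. The number of cells is
\[
K_{\max}=(n-1)\lfloor(T-1)/H\rfloor\ge nT/(8H).
\]
Choose $K$ cells. On each, independently, let the angle of the node at time $k_0+k$ be
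\[
\theta(k)=\pm a\tau(k)+\vartheta(k).
\]
Here $a\in(0,1]$ and the sign is uniform. The random path $\vartheta$ is independent of the sign, with $\vartheta(0)=\vartheta(H)=0$ and $|\vartheta|\le a/8$. All other angles are zero.

To bound the Bayes risk on one cell, reveal the paths in all other cells. Only the entries $A_{ij}(k_0+k)$ with $j\ne i$ and $0<k<H$ remain informative. Multiply them by the known phases $g_j^*(k_0+k)$. Given $\theta$, they are then independent, and equal $e^{\iota\theta(k)}$, a uniform point, or $0$, with probabilities $qp$, $\eta p$ and $1-p$. Let $P_+$ and $P_-$ be their joint laws given the sign.

When $\tau(k)\ge1/2$, the number $\sin\theta(k)$ has the chosen sign and modulus at least $a/4$. The imaginary part of any estimate fails to have this sign with probability at least $(1-\TV(P_+,P_-))/2$. So if the prior is supported on $\calG$,
\begin{equation}\label{eq:cell}
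\risk\ge\frac{KHa^2}{64}\big(1-\TV(P_+,P_-)\big).
\end{equation}

\paragraph{Proof of \eqref{eq:low1}.} Let $H$ be the largest power of two not exceeding $\max\{2,1/(qd)\}$. Then $H\le T-1$ and $1/2\le qdH\le2d_0$. Take $\vartheta=0$, $K=K_{\max}$ and $a^2=\min\{1,S_TH/(4K)\}$, so that the prior is supported on $\calG$. If the cell has no inlier, its data do not depend on the sign. Hence
\[
1-\TV(P_+,P_-)\ge(1-qp)^{(n-1)H}\ge e^{-2qdH}\ge e^{-4d_0},
\]
and \eqref{eq:cell} gives \eqref{eq:low1}.

\paragraph{Proof of \eqref{eq:low2}.} If $\lambda$ is bounded below by a constant depending on $d_0$, then \eqref{eq:low2} follows from \eqref{eq:low1}. We may therefore assume that $\lambda$ is small in terms of $d_0$. Put $L=\log(e+1/\lambda)$, and let $H=2^m\ge2$ be the largest power of two not exceeding $1/(10^5d_0\lambda L)$. In this part, implicit constants may depend on $d_0$.

\emph{Step 1: a path that is random at every scale.} For each width $s\in\{1,2,4,\dots,H/2\}$ and each multiple $u$ of $s$ with $s\le u\le H-s$, define the tent $\psi_{s,u}(k)=(s-|k-u|)_+$. Take $a=1$ and
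\[
\vartheta=\sum_{s,u}X_{s,u}\psi_{s,u},\qquad X_{s,u}\text{ independent and uniform on }\Big[-\frac1{8H},\frac1{8H}\Big].
\]
The tents of width $s$ sum to at most $s$, so $|\vartheta|\le1/8$. On a unit step at most two tents of each width change. So the increments of $\theta$ are at most $(2+m/4)/H\le3m/H$. The quadratic variation of a cell is thus at most $E_0=9m^2/H\lesssim\lambda L^3$. For small $\lambda$ we have $E_0\le1\le S_T$. Take $K=\min\{K_{\max},\lfloor S_T/E_0\rfloor\}$. Then the prior is supported on $\calG$, and
\[
KH\gtrsim\min\{nT,\ S_T/(\lambda^2L^4)\}.
\]
By \eqref{eq:cell}, it remains to show that $\TV(P_+,P_-)\le1/2$. Fix the sign from now on.

\emph{Step 2: joint densities of the path.} We need a form of local nondeterminism \cite{Berman}. For $B=\{t_1<\dots<t_b\}\subset[H-1]$, put $t_0=0$ and $r_l=\min\{t_l-t_{l-1},H-t_l\}$. We claim that $(e^{\iota\theta(t)})_{t\in B}$ has a density $f_B$ with respect to the uniform probability measure on $\calC_b$, and that
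\begin{equation}\label{eq:dens}
\|f_B\|_\infty\le\prod_{l=1}^b\frac{64\pi H}{r_l}.
\end{equation}
For each $l$, let $s_l$ be the largest power of two not exceeding $\max\{1,r_l/2\}$, and let $u_l$ be a multiple of $s_l$ nearest to $t_l$. Then
\[
[u_l-s_l,u_l+s_l]\subset[t_l-r_l,t_l+r_l]\subset[t_{l-1},H].
\]
Indeed, $u_l=t_l$ if $s_l=1$, and $3s_l/2\le r_l$ otherwise. So $\psi_{s_l,u_l}$ is one of our tents, it vanishes at $t_1,\dots,t_{l-1}$, and its value at $t_l$ is at least $s_l/2\ge r_l/8$. In particular these $b$ tents are distinct.

Condition on the coefficients of all other tents. The vector $(\theta(t_l))_l$ is then a triangular affine image of $b$ independent variables of density $4H$, with diagonal entries at least $r_l/8$. Its Lebesgue density is at most $\prod_l32H/r_l$. Since $|\theta|<\pi$, passing to the circle multiplies this bound by $(2\pi)^b$. This proves \eqref{eq:dens}.

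\emph{Step 3: comparison with pure noise.} Let $Q$ be the law of the cell data when every observed entry is uniform. Modify $P_\pm$ as follows: at each time with two or more inliers, replace those inliers by independent uniform points. The resulting law $P_\pm'$ satisfies
\[
\TV(P_\pm,P_\pm')\le H\binom{n-1}2(qp)^2\le\frac{H\lambda d}2\le\frac18 .
\]
The set of observed entries has the same law under $P_\pm'$ and $Q$. Condition on it, and let $n_k$ be the number of entries observed at time $k$. Given $\theta$, different times are independent. At time $k$, the Fourier coefficient of the modified law at a frequency in $\mathbb Z^{n_k}$ is
\begin{itemize}
\item $1$, if the frequency is zero;
\item $q(1-q)^{n_k-1}e^{\iota j\theta(k)}$, if it has exactly one nonzero coordinate, equal to $j$;
\item $0$, if it has two or more nonzero coordinates.
\end{itemize}
Multiply over $k$, average over $\theta$, and group the frequencies by the set $B$ of times at which they are nonzero. By Parseval's identity for $f_B$, the squared moduli of all coefficients sum to at most
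\[
\sum_{B\subset[H-1]}\|f_B\|_2^2\prod_{k\in B}n_kq^2<\infty,
\]
where the empty set contributes $1$. So the conditional law has a square-integrable density, whose squared norm obeys this bound.

The $n_k$ are independent with mean $d$, and $\|f_B\|_2^2\le\|f_B\|_\infty$. For any fixed $t_{l-1}$ we have $\sum_{t_l}1/r_l\le2(1+\log H)\le4L$. Summing \eqref{eq:dens} over $t_b,t_{b-1},\dots,t_1$ in this order gives
\[
1+\chi^2(P_\pm'\,\|\,Q)\le\sum_B\lambda^{|B|}\|f_B\|_\infty\le\sum_{b\ge0}(256\pi\lambda HL)^b\le\frac{17}{16},
\]
because $256\pi\lambda HL\le256\pi/10^5<1/17$. As $\TV\le\frac12\sqrt{\chi^2}$, we get $\TV(P_\pm',Q)\le1/8$. Both $P_+$ and $P_-$ are therefore within $1/4$ of $Q$, which proves \eqref{eq:low2}.

\paragraph{Proof of part 2.} Let $a^2=\min\{1,S_TH/(4n)\}$. Define two signals by $g_i^\pm(1+k)=e^{\pm\iota a\tau(k)}$ for all $i\ge2$ and $0\le k\le H$, with all other entries equal to $1$. Both lie in $\calG$, and
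\[
\|g^+-g^-\|_2^2\gtrsim na^2H\gtrsim\min\{nH,S_TH^2\}.
\]
Their offsets differ only on pairs containing node $1$, and at fewer than $H$ times. Coupling the two samples shows that they coincide whenever these entries contain no inlier, which has probability at least $e^{-2qdH}$. No estimate is closer than $\|g^+-g^-\|_2/2$ to both signals. So under one of them the error is at least this large with probability at least $\frac12e^{-2qdH}$. \qed

\end{document}
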